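# Short Coefficients Suffice for Nondegenerate Linear Programs in Three Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Orlin asked whether the facial structure of linear programs keeps getting richer as the coefficients get longer. We answer this for nondegenerate programs in three variables with a bounded feasible region. Every combinatorial type of simple 3-polytope with $m$ facets is realized by a system $Ay\le\mathbf 1$ with integer entries of size $O(m^{67})$. Thus all types appear once the coefficients have $\Theta(\log m)$ bits. In polar form, every simplicial 3-polytope with $n$ vertices can be realized on an integer grid of side $O(n^{67})$, where the previous bounds were exponential. For arbitrary 3-polytopes we prove a weaker statement: there is a realization whose nonzero slacks are all within a polynomial factor of one another.

Subject Classification: linear programming, size of coefficients; convex polytopes, integer realizations.

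## IntroductionTardos [1986] showed that a linear program can be solved in a number of arithmetic steps that is polynomial in its dimensions and in $\log A_{max}$. Here $A_{max}$ is the largest absolute value of an entry of the integer constraint matrix. In presenting a dual form of her algorithm, Orlin [1986] raised two questions about this parameter. One is whether it can be removed from the running time. Algorithms that do so have lately been announced (see Li, Tang and Fang [2026]). The other question is geometric: do new facial structures keep appearing as the coefficients are allowed to grow?

In higher dimensions they do. Exponentially many bits can be necessary when the dimension grows (Goodman, Pollack and Sturmfels [1990]), and even in dimension four if degenerate polytopes are allowed (Richter-Gebert [1996]). In two variables there is only one type of polytope with $m$ facets. In three variables, the question leads to the quantitative form of Steinitz's theorem: how large a grid is needed to realize every 3-polytope with $n$ vertices?

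Onn and Sturmfels [1994] and Richter-Gebert [1996] obtained explicit bounds by lifting the drawings of Tutte [1963]. Ribó Mor, Rote and Schulz [2011] reduced the bound to $2^{O(n)}$ for all 3-polytopes, and Buchin and Schulz [2010] improved the base. Demaine and Schulz [2017] found a polynomial grid for stacked polytopes. For simplicial polytopes, Pak and Wilson [2013] made two of the three coordinates polynomial, but their bound for the third is $n^{O(n)}$ in the worst case. We know of no earlier subexponential bound that holds for all simplicial 3-polytopes.

Here we prove that a polynomial grid suffices for every simplicial 3-polytope (Theorem 1). By polarity, the facial structure of any nondegenerate bounded system of $m$ inequalities in three variables can be reproduced with $O(\log m)$-bit coefficients. This order of magnitude is best possible.

The geometric part of the argument covers all 3-polytopes. Each has a realization in which the nonzero slacks at the vertices differ by at most a polynomial factor (Theorem 2). We do not obtain $O(\log m)$-bit coefficients for degenerate systems, because rounding can split a vertex at which four or more constraints are tight.

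Several ingredients come from earlier work. Like Demaine and Schulz, we build a well-conditioned lifting from a balanced decomposition and then round it. We cut the graph along the paths of Schnyder [1989], which Castelli Aleardi [2019] has used as separators. Recursive decompositions into tripods, formed from shortest paths, appear in Pilipczuk and Siebertz [2021] and in Dujmović et al. [2020]. Chiu, Eppstein and Goodrich [2023] studied experimentally how edge weights can improve Tutte's drawings. The positivity of minors in planar networks, on which we rely, is developed in Curtis, Ingerman and Morrow [1998] and in Fomin [2001]. Our contribution is a choice of weights, with polynomially bounded ratios, for which no face of the drawing is more than polynomially small.

## 1. The Problem and the Construction

We study systems

$$Ay\le b,\qquad y\in\mathbb R^3,\tag{1}$$

that define a three-dimensional polytope, with one row for each of its $m$ facets. Two polytopes have the same *type* if their face lattices are isomorphic. The system is *nondegenerate*, and the polytope is *simple*, if exactly three rows are tight at each vertex. The polar of a simple polytope is *simplicial*, that is, all its facets are triangles. The types of 3-polytopes correspond to the 3-connected planar graphs, and the simplicial types correspond to the triangulations.

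Let $G$ be a 3-connected plane graph with $n\ge4$ vertices whose outer face is a triangle. We call the outer vertices $r_1,r_2,r_3$ the *roots*. The other vertices and faces, and the edges not on the outer triangle, are *inner*. Let $I$ be the set of inner vertices.

We use three known facts. In the first, and in Lemma 1, the letters $i,j,k$ stand for $1,2,3$ in some order.

**FACT 1** (Schnyder [1989] for triangulations; Felsner [2001] in general). *One can select, in polynomial time, three edges $e_1(v),e_2(v),e_3(v)$ at each inner vertex $v$ so that the following hold.*

*(i) Every inner edge is selected at one or both of its ends.*

*(ii) Starting at $v$ and always leaving along $e_i$, one traces a path $P_i(v)$ that ends at $r_i$. Any two of the three paths have only $v$ in common.*

*(iii) Let $R_i(v)$ be the closed disk bounded by $P_j(v)$, $P_k(v)$ and the edge $r_jr_k$. If an inner vertex $u$ lies in $R_i(v)$, then $R_i(u)\subseteq R_i(v)$.*

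The three regions $R_i(v)$ cover the outer triangle and have disjoint interiors. The path $P_i(v)$ lies in both $R_j(v)$ and $R_k(v)$, and it meets $R_i(v)$ only at $v$.

Now give each inner edge $e$ a weight $\omega_e>0$. Let $T$ be the triangle with corners $(0,0),(1,0),(0,1)$.

**FACT 2** (Tutte's drawing and Maxwell's lifting; see Richter-Gebert [1996], Sections 12 and 13). *Place the roots at the corners of $T$. The equations*

$$\sum_{u:\,uv\in G}\omega_{uv}(x_u-x_v)=0\qquad(v\in I)\tag{2}$$

*have a unique solution. It draws $G$ so that the inner faces are convex polygons that tile $T$.*

*For an edge $e=uv$ of an inner face $f$, put $\lambda_{f,e}(x)=\pm\det(x_v-x_u,\,x-x_u)$, with the sign that is positive inside $f$. There are affine functions $h_f$ such that*

$$h_g=h_f+\omega_e\lambda_{f,e}\tag{3}$$

*whenever the inner faces $f$ and $g$ share the edge $e$. The function $h=\min_fh_f$ equals $h_f$ on $f$ and vanishes on the boundary of $T$. The inequalities $0\le y_3\le h_f(y_1,y_2)$ define a polytope with graph $G$ and vertices $(x_v,h(x_v))$.*

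Let $L$ be the weighted Laplacian of the inner edges. Write $L[W]$ for its principal submatrix on a vertex set $W$, and put $Z=\det L[I]$. All forests below consist of inner edges. The weight $\omega(F)$ of a forest is the product of its edge weights. A forest is *rooted at* a set $S$ if each of its trees contains exactly one vertex of $S$.

**FACT 3** (the all minors matrix tree theorem; Chaiken [1982]).

*(i) $\det L[W]$ is the total weight of the spanning forests rooted at the complement of $W$.*

*(ii) Let $S$ be a set of three vertices. Delete from $L$ the rows of the roots and the columns of $S$. The resulting determinant is $\pm\sum_F\operatorname{sgn}(\pi_F)\,\omega(F)$. The sum is over the spanning forests that are rooted both at $S$ and at $\{r_1,r_2,r_3\}$, and $\pi_F$ is the bijection that $F$ induces between these two sets.*

We give the whole construction first and justify it afterwards.

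### ALGORITHM I.

**STEP 1.** *Decompose $G$.* A *cell* is a closed disk bounded by a cycle of $G$, and its *size* is the number of vertices in its interior. The first cell is the outer triangle. Split each cell $D$ of size $s\ge1$ as follows.

(a) Choose a vertex $z$ inside $D$ such that the interior of each region $R_i(z)$ contains at most $2s/3$ of the vertices inside $D$.

(b) Follow each path $P_i(z)$ until it first reaches the boundary of $D$.

These three subpaths are the *legs* of a *tripod* with *center* $z$. Their last vertices are its *feet*, and its other vertices form its *body*. The *size* of the tripod is $s$. The legs divide $D$ into three cells, its *children*.

**STEP 2.** *Assign weights.* For an inner vertex $v$, let $q(v)$ be the largest size of a tripod that has $v$ as a foot. Put $q(v)=1$ if there is no such tripod. For an edge $e=uv$ of a tripod of size $s$, set

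$$\mu_e=\begin{cases}1&\text{if $e$ is the first or last edge of its leg,}\\[2pt] \dfrac{q(u)^2+q(v)^2}{s^2}&\text{otherwise,}\end{cases}\qquad\qquad\omega_e=\frac{s^{12}}{\mu_e}.\tag{4}$$

Give every other inner edge the weight $1/(500n)$.

**STEP 3.** *Draw and lift.* Compute the points $x_v$ and the functions $h_f$ of Fact 2.

**STEP 4.** *Round.* If $G$ is a triangulation, put $N=10^{13}n^{67}$ and

$$X_v=\Bigl(x_v,\ \frac{h(x_v)}{3n^{15}}\Bigr).$$

Output the integer points $\lfloor NX_v\rfloor$.

The danger in Step 3 is that some face is drawn exponentially small. This does happen with equal weights, for example on a sequence of nested triangles. Fact 3 turns the question into one about forests. Choose a spanning forest rooted at $\{r_1,r_2,r_3\}$ with probability proportional to its weight. Then the share of $T$ occupied by a triangular face is the probability that its three vertices lie in different trees.

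It is therefore enough to exhibit a heavy family of such forests. Only $O(\log n)$ tripods are needed to connect a given face to the roots. The factor $s^{12}$ in (4) makes each tripod outweigh everything attached to it, so that prescribing the forest on a tripod usually costs only a constant factor. The exception occurs when two paths arrive on the same leg and must be sent in opposite directions. The numbers $\mu_e$ are chosen so that these exceptional costs telescope.

Three properties follow directly from Step 1. Each inner vertex is in the body of exactly one tripod. Each edge is in at most one tripod. Each boundary vertex of a cell, and in particular each foot of its tripod, is a root or lies in the body of the tripod of a proper ancestor.

**LEMMA 1.** *Let $z$ and $w$ be inner vertices.*

*(i) If $w$ is in the interior of a region $R_c(z)$, then $P_i(w)$ never returns to this interior after leaving it.*

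*(ii) $P_i(w)$ is an induced path.*

*(iii) $P_i(w)$ does not meet both $P_j(z)-z$ and $P_k(z)-z$.*

**PROOF.** We first show that

$$w\in R_i(u)\quad\text{for every inner vertex $u$ of }P_i(w).\tag{5}$$

Assume $u\ne w$, and suppose that $w\in R_j(u)$ with $j\ne i$. Since also $u\in R_j(w)$, Fact 1 gives $R_j(u)=R_j(w)$. So $w$ is on the boundary of $R_j(u)$. It is not on $P_i(u)$, and hence it is on $P_k(u)\subseteq R_i(u)$. This proves (5).

(i) Let $u$ be the first vertex of $P_i(w)$ on the boundary of $R_c(z)$. If $u$ is a root, the path ends there. If $u\in P_i(z)$, the path continues along $P_i(z)$, which avoids the interiors of all three regions. Otherwise $u\in P_j(z)$ for some $j\ne i$, so $u$ lies in both $R_i(z)$ and $R_k(z)$. By (5), $w\in R_i(u)\subseteq R_i(z)$, and so $c=i$. The rest of the path is $P_i(u)\subseteq R_k(u)\subseteq R_k(z)$, which avoids the interior of $R_i(z)$.

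(ii) Suppose that an edge not on the path joins a vertex $u$ of the path to a later vertex $v$. This edge is inner, so it is $e_j(u)$ or $e_j(v)$ for some $j\ne i$. In the first case $v$ lies on both $P_i(u)$ and $P_j(u)$, which is impossible. In the second case $u\in R_k(v)$ and $v\in R_k(u)$, so these two disks coincide. Their boundary then contains both the edge $uv$ and the subpath from $u$ to $v$. These form a cycle that avoids $r_j$, whereas the boundary is a cycle through $r_j$.

(iii) Suppose that $P_i(w)$ meets the two paths at $t_j$ and $t_k$. Both vertices are inner. By symmetry we may assume that $t_k$ comes later. Then
$$t_k\in P_i(t_j)\subseteq R_k(t_j)\subseteq R_k(z).$$
But $P_k(z)$ meets $R_k(z)$ only at $z$. □

**LEMMA 2.** *The center required in Step 1 exists. Each child of a cell of size $s$ has size at most $2s/3$, and the sizes $s'$ of all its proper descendants satisfy*

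$$\sum (s')^2\le2s^2,\qquad\sum (s')^{12}\le s^{12}/80.\tag{6}$$

*Moreover, $1/(500n)\le\omega_e\le n^{14}$ for every inner edge $e$.*

**PROOF.** Suppose that no center exists. Label each vertex $z$ inside $D$ with an index $i$ such that the interior of $R_i(z)$ contains more than $2s/3$ of these vertices. Some label $i$ is used at least $s/3$ times. Among the vertices with this label, choose $z$ with $R_i(z)$ minimal under inclusion. For any vertex $u$ in the interior of $R_i(z)$, the region $R_i(u)$ is a proper subset of $R_i(z)$. Hence this interior contains no vertex with label $i$. It thus contains at most $2s/3$ of the vertices inside $D$, a contradiction.

Next we show by induction that the interior of every cell after the first is an intersection of interiors of regions $R_c(\cdot)$. If $D$ is the first cell or has this form, then by Lemma 1(i) the paths $P_i(z)$ do not reenter the interior of $D$ beyond the feet. Removing the legs therefore cuts the interior of $D$ into its intersections with the interiors of the three regions $R_i(z)$. These three nonempty open sets are the interiors of the children. This completes the induction and bounds the sizes of the children.

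The descendants that are $t$ generations below $D$ have total size at most $s$, and each has size at most $(2/3)^ts$. The two sums in (6) are thus at most $s^2\sum_{t\ge1}(2/3)^t$ and $s^{12}\sum_{t\ge1}(2/3)^{11t}$, which gives the stated bounds.

Finally, $1\le q(v)\le s$ on the body of a tripod of size $s$. Hence $s^{-2}\le\mu_e\le2$, and the bounds on $\omega_e$ follow. □

The next lemma provides a second placement of the vertices. We use it only to decide how to route paths.

**LEMMA 3.** *There are points $p_v\in\mathbb R^2$ with the following properties.*

*(i) The center of each tripod is the centroid of its feet. The vertices of each leg are equally spaced, in order, along a segment of positive length.*

*(ii) The boundary of each cell is mapped one-to-one onto the boundary of a convex polygon. Each side of the polygon comes from an outer edge or from a subpath of a single leg. The vertices inside the cell are mapped to the interior of the polygon.*

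**PROOF.** Put the roots at the corners of $T$, and let (i) define the remaining points recursively. Suppose that the boundary of a cell $D$ is mapped as in (ii). Its three feet are distinct, and by Lemma 1(iii) they are not on one side of the polygon. They are therefore not collinear, and their centroid is interior to the polygon.

The segments from the centroid to the feet make angles less than $\pi$ with one another. They divide the polygon into three convex polygons, one for each child. Each side of a new polygon is a leg or a part of an old side. The body of the tripod is mapped to the interior of the polygon of $D$, and the same holds for the bodies of all descendants. □

**LEMMA 4.** *Let $Y$ be a tripod with body $B$. Let $F$ be obtained from $Y$ by deleting two edges $e,e'$ that lie in different legs. Then*

$$\omega(F)\ \ge\ \frac{\mu_e\mu_{e'}}{400}\,\det L[B].$$

**PROOF.** Let $s$ be the size of $Y$. A vertex of $B$ can be a foot only of proper descendants of $Y$, and each of these has three feet. By (6),
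$$\sum_{v\in B}q(v)^2\le s+6s^2\le7s^2.$$
Let $M_i$ be the sum of $\mu$ over the edges of the $i$-th leg. Then $M_1+M_2+M_3\le6+2\cdot7=20$.

Write $L[B]=K+E$, where $K$ is the contribution of the edges of $Y$ and $E$ is the contribution of all other edges. The matrix $K$ is positive definite, and $E$ is positive semidefinite. The spanning forests of $Y$ rooted at its feet are obtained by deleting one edge from each of two legs. So Fact 3(i), applied to $Y$, gives

$$\frac{\omega(F)}{\det K}=\frac{\mu_e\mu_{e'}}{M_1M_2+M_1M_3+M_2M_3}\ \ge\ \frac{3\mu_e\mu_{e'}}{400}.\tag{7}$$

It remains to show that $\det L[B]\le3\det K$. Regard the weights as conductances. Then $(K^{-1})_{vv}$ is the effective resistance in $Y$ from $v$ to the set of feet. It is at most the resistance of a leg through $v$, which is at most $20/s^{12}$.

An edge that contributes to $E$ is either the last edge of a leg of a descendant or an edge in no tripod. Since $G$ has fewer than $3n$ edges, (6) gives
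$$\operatorname{tr}E\le\frac{3s^{12}}{80}+\frac{6n}{500n}.$$
The entries of $K^{-1}$ are nonnegative, and the off-diagonal entries of $E$ are nonpositive. Therefore
$$\operatorname{tr}(K^{-1}E)\le\frac{20}{s^{12}}\operatorname{tr}E\le0.75+0.24<1.$$
The eigenvalues of $K^{-1}E$ are nonnegative, so
$$\det(K+E)\le\det K\cdot\exp\bigl(\operatorname{tr}(K^{-1}E)\bigr)\le3\det K.\qquad\square$$

**LEMMA 5.** *Let $Y_1,\dots,Y_\ell$ be the tripods of the proper ancestors of a cell of size $0$, listed from the largest to the smallest. Let $U$ be the union of their bodies. Suppose that $u,v,w\in U\cup\{r_1,r_2,r_3\}$ and that $p_u,p_v,p_w$ are not collinear.*

*Then one can delete one edge from each of two legs of every $Y_j$ so that the remaining edges form a forest $F$ rooted at $\{r_1,r_2,r_3\}$ in which $u,v,w$ lie in different trees, and*

$$\omega(F)\,\det L[I\setminus U]\ \ge\ \frac{Z}{400\,n^{17}}.\tag{8}$$

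**PROOF.** Put a token on each of $u,v,w$. We move the tokens in stages $j=\ell,\ell-1,\dots,1$, always keeping their positions under $p$ noncollinear. In stage $j$, the tokens on the body of $Y_j$ move to feet of $Y_j$, and the other tokens stay where they are.

In stage $j$ we first treat the three legs in turn. At most two tokens are on interior vertices of a given leg.

Case 1. There is one such token. The signed area of the triangle of tokens is an affine function of its position. We can therefore slide it to one of the two ends of the leg and keep the area nonzero.

Case 2. There are two such tokens. We slide them apart, to the two ends of the leg. They span the same line as before, so the area stays nonzero. In this case we call the stage *crowded*.

If a token is now at the center, we move it to a foot for which the area stays nonzero. Such a foot exists because the center is the centroid of the feet.

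Next we choose the deleted edges. We keep the whole leg along which the central token left, or an arbitrary leg if there was no central token. From each of the other two legs we delete one edge:

- In Case 2, we delete an edge between the positions of the two tokens, to be specified below.
- In Case 1, if the token slid to the center, we delete the last edge of the leg.
- Otherwise we delete the first edge of the leg.

Let $F_j$ be what remains of $Y_j$. It is rooted at the feet, and it connects each token that moved to the foot at which that token ended.

The feet of $Y_j$ are roots or lie in the bodies of $Y_1,\dots,Y_{j-1}$. Hence $F=\bigcup_jF_j$ is a forest rooted at $\{r_1,r_2,r_3\}$. After stage 1 the tokens are on three different roots. So $u,v,w$ lie in different trees.

Every deleted edge has $\mu_e=1$, apart from one edge in each crowded stage. Let $s_j$ be the size of $Y_j$, and put $s_{\ell+1}=1$. Consider a crowded stage $j$. Let $j'>j$ be the most recent stage in which one of its two tokens moved, with $j'=\ell+1$ if neither has moved. That token sits on a foot of $Y_{j'}$, so the value of $q$ there is at least $s_{j'}$. If $j'=\ell+1$, this bound holds for either token. We delete the edge that leaves this token in the direction of the other one. By (4), this edge satisfies

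$$\mu_e\ge(s_{j'}/s_j)^2.\tag{9}$$

During the stages strictly between $j'$ and $j$, two of the three tokens rest on the body of $Y_j$. None of those stages can be crowded. Thus, if $j_1<j_2<\cdots$ are the crowded stages, then $j_t'\le j_{t+1}$, and so $s_{j_t'}\ge s_{j_{t+1}}$. The bounds (9) telescope, and the product of $\mu_e$ over all deleted edges is at least $n^{-2}$.

Let $B_j$ be the body of $Y_j$. Fischer's inequality says that the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (Horn and Johnson [2013], Section 7.8). Together with Lemma 4, it gives

$$Z\le\det L[I\setminus U]\prod_{j=1}^{\ell}\det L[B_j]\le400^{\ell}\,n^2\,\omega(F)\,\det L[I\setminus U].$$

By Lemma 2, $(3/2)^{\ell-1}\le n$. Since $400<(3/2)^{15}$, we have $400^\ell\le400n^{15}$. This proves (8). □

From now on, put

$$\alpha=\begin{cases}n^{-17}/400&\text{if $G$ is a triangulation,}\\ n^{-32}/200000&\text{otherwise.}\end{cases}$$

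**LEMMA 6.** *If $u,v,w$ are consecutive vertices of an inner face, then*
$$\Delta:=|\det(x_v-x_u,\,x_w-x_u)|\ge\alpha.$$

**PROOF.** The rows of $L$ indexed by $I$ have rank $n-3$. By (2), their kernel is spanned by the columns of the $n\times3$ matrix with rows $(1,x_t)$, one for each vertex $t$. Up to sign, the maximal minors of a basis of the kernel are proportional to the complementary minors of the original rows. For the three roots, these two minors have absolute values $1$ and $Z$. Hence $Z\Delta$ is the absolute value of the determinant in Fact 3(ii), with $S=\{u,v,w\}$.

Each forest in that sum contains three disjoint paths from the face to the outer triangle. By planarity, such paths preserve cyclic order. Any two of the bijections $\pi_F$ thus differ by a cyclic shift of three elements, and so they have the same sign. We conclude that

$$Z\Delta=\sum_F\omega(F),\tag{10}$$

where $F$ runs over the spanning forests rooted at $\{r_1,r_2,r_3\}$ that have $u,v,w$ in different trees.

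The face lies in a cell of size $0$, and $u,v,w$ are on the boundary of this cell.

Case 1. The points $p_u,p_v,p_w$ are not collinear. Take $U$ and $F$ from Lemma 5. The union of $F$ with any spanning forest rooted at $U\cup\{r_1,r_2,r_3\}$ is counted in (10). By Fact 3(i), these unions have total weight $\omega(F)\det L[I\setminus U]$. So (8) gives $\Delta\ge n^{-17}/400$.

Case 2. The three points are collinear. By Lemma 3 the vertices lie on one leg. Legs are induced paths, so $uv$ and $vw$ are edges of this leg and $uw$ is not an edge of $G$. In particular, this case does not arise for a triangulation.

Since $G$ is 3-connected, $v$ has a third neighbor $v'$, and $v'$ is not on the leg. The edge $vv'$ lies in one of the two children that the leg separates. The leg is a whole side of the polygon of that child. By Lemma 3(ii), the points $p_u,p_{v'},p_w$ are not collinear.

Choose a cell of size $0$ that contains the edge $vv'$. The tripod of our leg belongs to one of its ancestors. So Lemma 5 applies to $u,v',w$ and gives a forest $F$ in which they lie in different trees. Exactly one of $uv$ and $vw$ has been deleted, say $vw$. The path in $F$ from $v$ to its root first runs within the tripod of $v$ to a foot, so it begins with the edge $vu$.

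Replace $vu$ by $vv'$. This moves $v$ to the tree of $v'$, and leaves $u$ and $w$ attached to their roots. By Lemma 2, the weight falls by a factor of at most $500n^{15}$. Extending the new forest as in Case 1 gives $\Delta\ge n^{-32}/200000$. □

**LEMMA 7.** *Let $\delta=\alpha^2/(3000n)$, and let $f$ be an inner face.*

*(i) $0\le h\le h_f\le3n^{15}$ on $T$.*

*(ii) $h_f(x_w)-h(x_w)\ge\delta$ for each vertex $w$ that is not on $f$.*

*(iii) $h(x_w)\ge\alpha\delta/2$ for each inner vertex $w$.*

**PROOF.** (i) The function $h$ is concave and vanishes on the boundary of $T$, so $h\ge0$ on $T$. Given a root $r$, walk from $f$ to a face that contains $r$, crossing fewer than $3n$ inner edges. Since $|\lambda_{g,e}|\le1$ on $T$, equation (3) shows that $h_f(x_r)\le3n\cdot n^{14}$. The bound extends from the three corners to all of $T$.

(ii) Let $e$ be an edge of an inner face $g$. Among the vertices of this convex polygon that are not on $e$, the function $\lambda_{g,e}$ is smallest at one next to $e$. By Lemma 6,

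$$\lambda_{g,e}(x_t)\ge\alpha\quad\text{for each vertex $t$ of $g$ that is not on }e.\tag{11}$$

All distances in $T$ are at most $\sqrt2$. A segment from $x_w$ to an edge or inner face that does not contain $w$ must meet, in some face containing $w$, an edge that does not contain $w$. By (11), such a segment has length at least $\alpha/\sqrt2$.

Let $o$ be the centroid of three vertices of $f$. Then $\lambda_{f,e}(o)\ge\alpha/3$ for every edge $e$ of $f$. The segment from $o$ to $x_w$ leaves $f$ at a point $x^*$ of some edge $e$, and

$$\lambda_{f,e}(x_w)=-\lambda_{f,e}(o)\,\frac{\|x_w-x^*\|}{\|x^*-o\|}\le-\frac{\alpha^2}{6}.$$

Since $\lambda_{f,e}$ is negative at a point of $T$, the edge $e$ is inner. Let $g$ be the face on its other side. By (3),
$$h(x_w)\le h_g(x_w)\le h_f(x_w)-\omega_e\alpha^2/6\le h_f(x_w)-\delta.$$

(iii) Take a face $g$ that contains $w$, and a root $r$ that is not on $g$. By (ii), $h_g(x_r)\ge\delta$, and $h_g$ is nonnegative at the other two corners. The point $x_w$ is at distance at least $\alpha/\sqrt2$ from the boundary of $T$. Each of its barycentric coordinates in $T$ is therefore at least $\alpha/2$. Thus $h(x_w)=h_g(x_w)\ge\alpha\delta/2$. □

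**THEOREM 1.**

*(i) Every type of simplicial 3-polytope with $n$ vertices has a realization with vertices in $\{0,1,\dots,N\}^3$, where $N=10^{13}n^{67}$.*

*(ii) Every type of simple 3-polytope with $m$ facets is realized by a system $Ay\le\mathbf 1$ with $A$ integral and $A_{max}\le4\cdot10^{13}m^{67}$.*

*Both realizations can be computed from the graph in polynomial time. The least coefficient length at which all nondegenerate types of system (1) appear is $\Theta(\log m)$.*

**PROOF.** (i) Apply Algorithm I to the graph of the polytope. By Lemma 7(i), the points $X_v$ lie in the unit cube. Take an inner face $f$ and a vertex $w$ not on it. Consider the $4\times4$ determinant whose rows are $(1,X_v)$, first for the three vertices of $f$ and then for $w$. For fixed $f$, its sign does not depend on $w$. By Lemmas 6 and 7, its absolute value is at least

$$\frac{\alpha\delta}{3n^{15}}=\frac{n^{-67}}{5.76\cdot10^{11}}>\frac{12}{N}.$$

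The determinant is affine in each of the twelve coordinates. Each of the corresponding cofactors is twice the signed area of a triangle in the unit square, so its absolute value is at most $1$. Rounding the coordinates down to multiples of $1/N$, one at a time, thus changes the determinant by at most $12/N$ and preserves its sign.

Every inner face of $G$ therefore spans a triangular facet of the convex hull of the rounded points. Around each inner vertex these facets close up in a cycle, so no other facet contains an inner vertex. The only remaining facet is the triangle of the roots. Hence the hull has the required type.

(ii) Realize the polar type by (i), with integer vertices $V_1,\dots,V_m$. Number them so that the first four are affinely independent, and let the rows of $A$ be
$$a_i=4V_i-(V_1+V_2+V_3+V_4).$$
Their convex hull has the origin in its interior, and its polar is $\{y:Ay\le\mathbf 1\}$. The entries of $A$ have absolute value at most $4N$.

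The centers in Step 1 can be found by trying all candidates. The weights are rationals with $O(\log n)$ bits, and Step 3 consists of solving linear equations. So the construction takes polynomial time.

For the last assertion, note that distinct facets require distinct rows of $A$. Any integral realization therefore has $(2A_{max}+1)^3\ge m$, whatever the right hand side may be. □

**THEOREM 2.** *Every type of 3-polytope with $m$ facets is realized by a system (1) in which each slack $b_i-a_iy$ at each vertex $y$ is either zero or between $1$ and $O(m^{225})$.*

**PROOF.** Suppose first that the type has a triangular facet and $n$ vertices. Use this facet as the outer face, and carry out Steps 1 to 3. By Lemma 7, the nonzero slacks of the system in Fact 2 lie between $\alpha\delta/2$ and $3n^{15}$. After scaling the system, they lie in an interval $[1,C]$ with $C=O(n^{112})$. Here $n\le2m$.

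If there is no triangular facet, Euler's formula shows that the polar type has one. Realize the polar type, which has $m$ vertices, as above. Move the origin to the centroid of its vertices. Each right hand side $b_i$ is then the average slack of its row, so $1/m\le b_i\le C$. The polar of this realization has the vertices $a_i/b_i$, and it has one inequality with right hand side $1$ for each old vertex $y$. Its slacks are $(b_i-a_iy)/b_i$, and the nonzero ones lie between $1/C$ and $mC$. Multiplying all inequalities by $C$ gives the upper bound $mC^2=O(m^{225})$. □

## Conclusions

For nondegenerate linear programs in three variables with a bounded feasible region, Orlin's geometric question has a negative answer. No new facial structure appears once $A_{max}$ exceeds a fixed polynomial in the number of constraints. We have not tried to optimize the exponents.

The polynomial grid problem for 3-polytopes that are not simplicial is not settled here. For simple polytopes, Theorem 1 gives vertices whose coordinates are rationals with $O(\log m)$ bits, but they need not have a small common denominator. Theorem 2 shows that no type of 3-polytope forces exponentially small slacks. What remains is an arithmetic question: can the incidences of an arbitrary 3-polytope be satisfied exactly by small integers?
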